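# Economic Linear Quadratic MPC With Prescribed Sets of Stabilizing Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear system with a strictly pre-dissipative quadratic stage cost, unconstrained economic model predictive control is known to be stabilizing for all long horizons if the terminal cost strictly exceeds the stabilizing solution of a reverse Riccati equation. We establish limits on how far this result can be sharpened. If the inequality is allowed to be non-strict, the sets of stabilizing horizons of problems with rational data are exactly the finite intersections of positivity sets of rational linear recurrence sequences. Deciding stability for all long horizons is then equivalent to the Ultimate Positivity Problem. For one fixed single-input system and stage cost, the terminal costs with this property do not form a semialgebraic set. We also consider stabilizable single-input systems of arbitrary dimension with identity weights. There the shortest stabilizing horizon is NP-hard to approximate within a factor $\gamma^{1-\varepsilon}$, where $\gamma$ is the norm of the infinite-horizon cost-to-go matrix. The classical estimate achieves the factor $1+\gamma\ln\gamma$, so the exponent is optimal.

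*Keywords:* Economic model predictive control; dissipativity; terminal cost; generalized Riccati recursion; computational complexity.

## 1 Introduction

A Model Predictive Control (MPC) scheme computes its input from an optimal control problem of finite length, which it solves anew whenever the state is measured. Without terminal constraints, stability of the resulting loop depends on two design choices: the terminal cost and the horizon.

For economic MPC, whose stage cost need not be positive definite, the analysis rests on strict dissipativity [1]. In the controllable linear-quadratic case, Zanon and Grüne [2] proved that all sufficiently long horizons are stabilizing if the terminal cost matrix satisfies $P^\mathrm f\succ\bar P_\mathrm s$, where $\bar P_\mathrm s$ solves a Riccati equation in reverse time. Zanon [3] extended this theorem to semi-definite rotated costs, for which optimal inputs need not be unique. A scalar example in [4] shows that stability can fail for $P^\mathrm f=\bar P_\mathrm s$. Two improvements of the theorem suggest themselves: a necessary and sufficient condition on $P^\mathrm f$, and an accurate value for the required horizon. For positive definite costs, sufficient horizons are given in [5, 6] in terms of a bound $\gamma$ on the optimal cost.

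Some irregular behavior is already known. The counterexamples in [7] show that the stabilizing property need not persist along a Riccati recursion, and non-convergent Riccati dynamics are studied in [8, 9]. Interleaved stable and unstable horizons were recently observed numerically in linear-quadratic games [10]. The closest complexity result we know of is due to Löfberg [11], who proved that global stability of *constrained* linear MPC is undecidable at horizon one. As noted there, the unconstrained case reduces to an eigenvalue test once the horizon is fixed. We are not aware of a description of the possible sets of stabilizing horizons in the unconstrained case, or of a hardness result for finding them.

We prove the following.

1. For controllable, strictly pre-dissipative problems with rational data and $P^\mathrm f\succeq\bar P_\mathrm s$, the sets of stabilizing horizons are exactly the finite intersections of positivity sets of rational linear recurrence sequences (Theorem 4.3).
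2. For a fixed single-input system with at most ten states and stage cost $u^2$, no semialgebraic condition on $P^\mathrm f$ is equivalent to stability for all long horizons (Theorem 4.4).
3. In the class of item 1, deciding stability for all long horizons is equivalent to the Ultimate Positivity Problem. With three inputs and unrestricted state dimension it is NP-hard even to separate spectral radii below $1/2$ for all horizons from spectral radii above $2$ for infinitely many (Theorems 4.5 and 4.6).
4. For stabilizable single-input systems of unrestricted dimension with identity weights, every finite set occurs as the set of non-stabilizing horizons. The first stabilizing horizon, and the horizon from which on all are stabilizing, are both NP-hard to approximate within a factor $\gamma^{1-\varepsilon}$ (Theorems 5.3 and 5.4).

The constructions for items 1–3 have $P^\mathrm f-\bar P_\mathrm s$ singular. Item 4 concerns problems to which the known theorem applies.

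The main obstacle is that, without constraints, there is no switching with which to encode a computation. Instead we keep one closed-loop pole, or one conjugate pair, close to the unit circle, and let a prescribed sequence decide on which side it lies.

Section 2 fixes the setting and Section 3 collects auxiliary results. Section 4 treats the terminal cost and Section 5 the length of the horizon. Section 6 concludes.

## 2 Problem Statement

For a horizon $N\ge1$, states $x_k\in\mathbb R^{n_x}$ and inputs $u_k\in\mathbb R^{n_u}$, consider

$$
\min_{x,u}\ \sum_{k=0}^{N-1}\begin{bmatrix}x_k\\u_k\end{bmatrix}^\top H\begin{bmatrix}x_k\\u_k\end{bmatrix}+x_N^\top P^\mathrm f x_N
\quad\text{s.t.}\quad x_0=\hat x_0,\quad x_{k+1}=Ax_k+Bu_k, \tag{1}
$$

where $H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}$ and $P^\mathrm f$ are symmetric. As in [3], for symmetric $M$ we write

$$
Q_M=Q+A^\top MA-M,\qquad S_M=S+B^\top MA,\qquad R_M=R+B^\top MB,
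$$

and $H_M$ is the rotated cost matrix with these blocks. Norms are Euclidean or spectral, and $\rho$ is the spectral radius.

**Assumption 2.1 (Quadratic Strict Pre-Dissipativity).** There are a symmetric $\Lambda$ and $a>0$ such that $H_\Lambda\succeq\operatorname{diag}(aI,0)$.

We call the problem *well posed* if (1) is bounded below for every $N$ and $\hat x_0$. Dynamic programming then gives the generalized Riccati recursion [3, 12]

$$
P_0=P^\mathrm f,\qquad K_N=R_{P_{N-1}}^\dagger S_{P_{N-1}},\qquad P_N=Q+A^\top P_{N-1}A-S_{P_{N-1}}^\top K_N, \tag{2}
$$

with $R_{P_N}\succeq0$ and $\ker R_{P_N}\subseteq\ker S_{P_N}^\top$. The optimal first inputs are $-K_N\hat x_0+G_Nv$, where $v$ is arbitrary and $G_N$ is the orthogonal projector onto $\ker R_{P_{N-1}}$.

**Definition 2.2.** The horizon $N$ is *stabilizing* if the closed loop is exponentially stable for every choice of optimal inputs, i.e., if $BG_N=0$ and $\rho(A-BK_N)<1$. The set of stabilizing horizons is denoted by $\mathcal N$.

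Suppose that $(A,B)$ is controllable and Assumption 2.1 holds. Define $\bar P_\mathrm s$ by letting $-x^\top\bar P_\mathrm sx$ be the infimum of the summed stage cost over all finite trajectories from $0$ to $x$. This is the required supply [13]. The matrix $\bar P_\mathrm s$ is the least solution $\Lambda$ of $H_\Lambda\succeq0$, and is obtained in [2, 3] as the stabilizing solution of the reverse Riccati equation. In our notation, the theorem of [2, 3] reads

$$
P^\mathrm f\succ\bar P_\mathrm s\quad\Longrightarrow\quad\mathcal N\text{ is cofinite}. \tag{3}
$$

**Definition 2.3.** A problem is *admissible* if $(A,B)$ is controllable, Assumption 2.1 holds and $P^\mathrm f\succeq\bar P_\mathrm s$. It is *critical* if, in addition, $P^\mathrm f-\bar P_\mathrm s$ is singular.

A problem is *rational* if $A,B,H,P^\mathrm f$ have rational entries. These are encoded in binary in all complexity statements.

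A *Linear Recurrence Sequence* (LRS) of order at most $d$ is a sequence $s_N=\alpha^\top M^N\beta$ with $M\in\mathbb Q^{d\times d}$ and $\alpha,\beta\in\mathbb Q^d$. Its *positivity set* [14] is $\{N\ge1:s_N>0\}$. Direct sums and Kronecker products show that sums and products of LRS are LRS. Since $M$ may be singular, one may also change or prepend finitely many rational terms.

## 3 Preliminary Results

We first record why the hypothesis of (3) cannot be relaxed beyond a non-strict inequality.

**Lemma 3.1.** *Let $(A,B)$ be controllable and let Assumption 2.1 hold. Then the problem is well posed if and only if $P^\mathrm f\succeq\bar P_\mathrm s$.*

*Proof.* If $P^\mathrm f\succeq\bar P_\mathrm s$, summing $H_{\bar P_\mathrm s}\succeq0$ along a trajectory bounds its cost below by $\hat x_0^\top\bar P_\mathrm s\hat x_0$. Otherwise some finite trajectory from $0$ has negative total cost, and it can be scaled arbitrarily. ∎

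Next we show that only short horizons can have non-unique optimal state trajectories, whatever the terminal cost.

**Lemma 3.2.** *For a well-posed problem satisfying Assumption 2.1, $BG_N=0$ for all $N>n_x$.*

*Proof.* Let $\mathcal T$ be the space of trajectories $((x_k)_{k\le0},(u_k)_{k<0})$ that vanish for sufficiently negative $k$. Let $\mathcal T_0$ be the subspace with $x_0=0$, and let $\mathcal B$ be the symmetric bilinear form of the summed stage cost. On $\mathcal T_0$ the cost rotation telescopes to zero, so

$$
\mathcal B(z,z)\ge a\sum_k\|x_k\|^2,\qquad z\in\mathcal T_0. \tag{4}
$$

Put $\mathcal E=\{z\in\mathcal T:\mathcal B(z,\mathcal T_0)=0\}$. Let $\mathsf D$ delete the last step of a trajectory and shift it to end at time $0$. For $z'\in\mathcal T_0$ we have $\mathcal B(\mathsf Dz,z')=\mathcal B(z,z'')$, where $z''\in\mathcal T_0$ is $z'$ followed by one zero step. Hence $\mathsf D\mathcal E\subseteq\mathcal E$.

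Suppose that $BG_N\ne0$. Then (1) with $\hat x_0=0$ has a solution of cost zero whose state is nonzero after one step. Regard it as an element $z\in\mathcal T$. By well-posedness the total cost is positive semi-definite on $\mathcal T$, so $z$ lies in the kernel of its bilinear form. The terminal term vanishes against $\mathcal T_0$, and thus $z\in\mathcal E$.

The state sequences of $z,\mathsf Dz,\dots,\mathsf D^{N-1}z$ first become nonzero at different times, so they are linearly independent. If $N>n_x$, a nontrivial combination ends at the origin. It lies in $\mathcal E\cap\mathcal T_0$ and therefore has zero cost, contradicting (4). ∎

Our critical examples all come from the next lemma, which expresses the closed-loop poles through an impulse response.

**Lemma 3.3.** *Let $(A,B)$ be controllable with $\rho(A)<1$, and let $Q=0$, $S=0$, $R=I$. For $c\in\mathbb R^{n_x}$ put*

$$
y_k=B^\top(A^\top)^{k-1}c,\qquad E_N=\sum_{k>N}\|y_k\|^2,
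$$

*and suppose that $E_N>0$ for all $N\ge0$. Then $P^\mathrm f=-cc^\top/E_0$ gives a critical problem with $G_N=0$ for all $N$. Moreover, for $|w|\rho(A)<1$,*

$$
\det\big(I-w(A-BK_N)\big)=\det(I-wA)\frac{f_N(w)}{E_N},\qquad
f_N(w)=\sum_{k\ge1}\big(\|y_{N+k}\|^2-y_N^\top y_{N+k}\,w^k\big). \tag{5}
$$

*Proof.* Let $X-A^\top XA=I$. For $\Lambda=-\epsilon X$ we have $Q_\Lambda=\epsilon I$, $S_\Lambda=O(\epsilon)$ and $R_\Lambda=I+O(\epsilon)$. So $H_\Lambda\succ0$ for small $\epsilon>0$.

Let $W$ be the infinite-horizon controllability Gramian. The infimal energy needed to reach $x$ is $x^\top W^{-1}x$, so $\bar P_\mathrm s=-W^{-1}$. Also $E_0=c^\top Wc$. By the Cauchy–Schwarz inequality, $P^\mathrm f-\bar P_\mathrm s$ is positive semi-definite with kernel spanned by $Wc$.

Put $c_N=(A^\top)^Nc$ and assume inductively that $P_{N-1}=-c_{N-1}c_{N-1}^\top/E_{N-1}$. Since $E_{N-1}=\|y_N\|^2+E_N$,

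$$
R_{P_{N-1}}=I-\frac{y_Ny_N^\top}{E_{N-1}}\succ0,\qquad S_{P_{N-1}}=-\frac{y_Nc_N^\top}{E_{N-1}}.
$$

Then (2) yields $K_N=-y_Nc_N^\top/E_N$ and $P_N=-c_Nc_N^\top/E_N$. The determinant formula for a rank-one update, together with $c_N^\top A^{k-1}B=y_{N+k}^\top$, gives (5). ∎

If a realization of $y$ is not controllable, we restrict it to its controllable subspace, which leaves $y$ unchanged. For rational data, this restriction and the computation of $W$ take polynomial time. Since $H_\Lambda\succ0$, these problems also satisfy the stronger dissipativity assumption of [2].

**Example 3.4.** Let $A$ be $1/8$ times the cyclic permutation matrix of size three, $B=I$ and $c=e_1$. Then $\bar P_\mathrm s=-\frac{63}{64}I$, and $P_N$ cycles through the three matrices $-\frac{63}{64}e_ie_i^\top$. The closed-loop matrix $(I+P_{N-1})^{-1}A$ is a weighted cyclic permutation with weights $8,\frac18,\frac18$. Its spectral radius is $1/2$ for every $N$. Thus the converse of (3) fails, even with a uniform stability margin.

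Finally, we need to encode Boolean formulas in an LRS. The idea goes back to [15, 16]. We use a version in which the sequence can be made to vary arbitrarily slowly. A *formula* is a conjunction of $l$ clauses in $m$ variables, each clause being a disjunction of literals of three distinct variables. Let $\phi^*$ be the least fraction of clauses violated by an assignment, and put $D=10^4l$.

**Lemma 3.5.** *Given a formula and a rational $h\in(0,D^{-m}]$, one can compute in polynomial time a rational orthogonal matrix $U$ and rational vectors $\alpha,\beta$ such that $\phi_N=\alpha^\top U^N\beta$ satisfies the following.*

*(i) $\phi^*\le\phi_N\le1$ for all $N$.*

*(ii) Every closed interval of length $1/h$ contains an integer $N$ with $\phi_N\le\phi^*+1/(400l)$.*

*(iii) $\|U-I\|\le hD^m$ and $\|\alpha\|^2\le1/8$, and $\alpha,\beta$ do not depend on $h$.*

*Proof.* Put $t_j=8hD^{j-1}\le1$ and $\theta_j=2\arctan t_j$ for $j=1,\dots,m$. Then $t_j\le\theta_j\le2t_j$, and the planar rotation $O_j$ by $\theta_j$ is rational.

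Set the variables to true independently, with probabilities $(1+\cos N\theta_j)/2$. Let $\phi_N$ be the expected fraction of violated clauses. This gives (i).

Each clause contributes $1/l$ times a product of three factors

$$
\tfrac12(1\pm\cos N\theta_j)=\tfrac12(1,\pm1,0)\operatorname{diag}(1,O_j)^N(1,1,0)^\top .
$$

Take Kronecker products within clauses and a direct sum over clauses, absorbing $1/l$ into $\alpha$. Then $U$ has size $27l$, $\|\alpha\|^2=1/(8l)$ and $\|U-I\|\le3\theta_m\le hD^m$. This gives (iii).

For (ii), fix an optimal assignment, which prescribes a target angle $0$ or $\pi$ for each $j$. Starting from the given interval $I_0$, we choose nested intervals $I_j$ of length $1/(hD^j)$. The interval $I_{j-1}$ has length $8/t_j$. Within its initial part of length $2\pi/t_j$ there is a real $\tau$ at which $\tau\theta_j$ equals the target modulo $2\pi$. Let $I_j$ start at $\tau$. It is contained in $I_{j-1}$ because $2\pi+8/D\le8$, and on it the $j$-th angle is within $16/D$ of its target.

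The interval $I_m$ has length at least one and so contains an integer $N$. There every factor is within $8/D$ of its Boolean value. Hence $\phi_N\le\phi^*+24/D\le\phi^*+1/(400l)$. ∎

## 4 Main Results

We first determine which sets occur as $\mathcal N$. We then draw the consequences for conditions on the terminal cost and for algorithms.

### 4.1 The Sets of Stabilizing Horizons

The first theorem uses the classical fact that Riccati dynamics are linear in Plücker coordinates; see, e.g., [8] for the underlying Grassmannian picture. Lemma 3.2 makes this fact available in the presence of pseudo-inverses.

**Theorem 4.1.** *For a rational well-posed problem satisfying Assumption 2.1, $\mathcal N$ is the intersection of the positivity sets of $n_x+1$ LRS, which can be computed from the data.*

*Proof.* Write $n=n_x$. By Lemma 3.2, $\ker R_{P_N}=\ker B\cap\ker R$ for $N\ge n$. The kernel inclusion after (2) shows that $S^\top$ vanishes on this subspace too. These input directions affect neither dynamics nor cost, and we remove them by a rational change of basis. Then $R_{P_N}\succ0$ for $N\ge n$.

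Let $\mathbf m(P)$ be the vector of all minors of $P$, including the empty minor $1$. For constant matrices $X,Y,Z$, the function $\det(X+YPZ)$ is linear in $\mathbf m(P)$. Indeed, the determinant of a sum expands into products of complementary minors, and the Cauchy–Binet formula applies to the minors of $YPZ$.

The matrix $P_{N+1}$ is the Schur complement of $R_{P_N}$ in $H+[A\ B]^\top P_N[A\ B]$. Every minor of $P_{N+1}$, multiplied by $\det R_{P_N}$, is therefore a minor of this larger matrix. So there is a computable rational matrix $\mathcal L$ with

$$
\det(R_{P_N})\,\mathbf m(P_{N+1})=\mathcal L\,\mathbf m(P_N),\qquad N\ge n.
$$

Thus $\mathbf m(P_N)$ is a positive multiple of $\mathcal L^{N-n}\mathbf m(P_n)$.

For $N>n$ let $\chi_N(z)=\det(zI-A+BK_N)$. Then

$$
\det(R_{P_{N-1}})\,\chi_N(z)=\det\left(\begin{bmatrix}zI-A&-B\\S&R\end{bmatrix}+\begin{bmatrix}0\\B^\top\end{bmatrix}P_{N-1}\begin{bmatrix}A&B\end{bmatrix}\right).
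$$

Up to a common positive factor depending on $N$, the coefficients of $\chi_N$ are therefore LRS. The same holds for $\hat\chi_N(s)=(s-1)^n\chi_N\big(\frac{s+1}{s-1}\big)$, whose coefficient of $s^n$ is $\chi_N(1)$.

By the Routh–Hurwitz criterion, $\rho(A-BK_N)<1$ if and only if this coefficient and the $n$ Hurwitz determinants of $\hat\chi_N$ are positive. These are homogeneous polynomials in the coefficients, so their signs are those of $n+1$ LRS. Finally, we adjust the terms with $N\le n$ after testing those horizons directly. ∎

For the converse, we start from a single-input problem that has a pair of poles exactly on the unit circle at every horizon. We then perturb its impulse response so that the pair moves radially by a prescribed amount.

**Lemma 4.2.** *There is an absolute integer constant $C\ge16$ with the following property. Let $M\in\mathbb R^{d\times d}$ and $\beta\in\mathbb R^d$ satisfy $\|M\|\le1/C$ and $\|\beta\|\le1$. Then there is a single-input system with $n_x\le2d+2$ and stage cost $u^2$ such that, for each $\alpha$ with $\|\alpha\|\le1$, some terminal cost $P^\mathrm f(\alpha)$ gives a critical problem with $G_N=0$ and*

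$$
\big|\ln\rho(A-BK_N)+\alpha^\top M^N\beta\big|\le C\|M\|^{2N},\qquad N\ge1. \tag{6}
$$

*The map $\alpha\mapsto P^\mathrm f(\alpha)$ is a rational function. For rational $M,\beta,\alpha$ the problem is rational and computable in polynomial time.*

*Proof.* Let $\nu_k=(-1)^{k(k-1)/2}$. Then

$$
\nu_{k+2}=-\nu_k,\qquad \nu_N\nu_{N+k}=(-1)^{Nk}\nu_k,\qquad \sum_{k\ge0}\nu_kt^k=\frac{1+t}{1+t^2}.
$$

We will apply Lemma 3.3 with

$$
y_N=\nu_N2^{-N}(1+\xi_N) \tag{7}
$$

for a small real sequence $\xi$.

*The poles.* Fix $N$ and put $\eta=\sup_{k\ge0}|\xi_{N+k}|$. All constants implied below are absolute. For $\eta\le1/2$ and $|w|\le3/2$,

$$
\begin{aligned}
4^Nf_N\big((-1)^Nw\big)&=\sum_{k\ge1}\Big[4^{-k}(1+\xi_{N+k})^2-(1+\xi_N)(1+\xi_{N+k})\nu_k(w/2)^k\Big]\\
&=\Phi(w)+\sum_{k\ge0}\psi_k(w)\xi_{N+k}+O(\eta^2),
\end{aligned}
$$

where

$$
\Phi(w)=\frac{4w^2-6w+4}{3(4+w^2)},\qquad \psi_0=\Phi-\tfrac13,\qquad \psi_k(w)=2\cdot4^{-k}-\nu_k(w/2)^k\quad(k\ge1).
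$$

The zeros of $\Phi$ are $w_0=(3+i\sqrt7)/4$ and its conjugate. They are simple and have modulus one. By Rouché's theorem, if $\eta$ is below an absolute constant, the perturbed function has exactly two zeros in $|w|\le3/2$. They are $w_N=w_0+O(\eta)$ and its conjugate. Expanding at $w_0$ gives

$$
\Phi'(w_0)(w_N-w_0)+\sum_{k\ge0}\psi_k(w_0)\xi_{N+k}=O(\eta^2).
$$

Since $\ln|w_N|=\operatorname{Re}\big((w_N-w_0)/w_0\big)+O(\eta^2)$, we obtain

$$
\ln|w_N|=\sum_{k\ge0}a_k\xi_{N+k}+O(\eta^2),\qquad a_k=\operatorname{Re}\big(\omega\psi_k(w_0)\big), \tag{8}
$$

with

$$
\omega=-\frac1{w_0\Phi'(w_0)}=\frac98\Big(1+\frac{5i}{\sqrt7}\Big).
$$

In particular $a_0=-3/8$. Since $|\omega|<5/2$, also $|a_k|\le5\cdot2^{-k}$ for $k\ge1$.

*The perturbation.* Let $F=\sum_{k\ge0}a_kM^k$. For $\|M\|\le1/16$ we have $\|F-a_0I\|\le5/31<3/16$, so $\|F^{-1}\|\le6$. Choose

$$
\xi_N=\alpha^\top M^NF^{-1}\beta .
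$$

Then the sum in (8) equals $\alpha^\top M^N\beta$, and $\eta\le6\|M\|^N$.

*The realization.* The sequence (7) equals $c^\top A^{N-1}B$ for

$$
A=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes\begin{bmatrix}1&0\\0&M\end{bmatrix},\qquad
B=\frac12\begin{bmatrix}1\\-1\end{bmatrix}\otimes\begin{bmatrix}1\\MF^{-1}\beta\end{bmatrix},\qquad
c=\begin{bmatrix}1\\0\end{bmatrix}\otimes\begin{bmatrix}1\\\alpha\end{bmatrix}.
$$

Restrict to the controllable subspace, which does not depend on $\alpha$, and apply Lemma 3.3. Since $\rho(A)\le1/2$, (5) shows that the only closed-loop poles of modulus at least $2/3$ are $(-1)^N/w_N$ and its conjugate. Thus $\rho(A-BK_N)=1/|w_N|$, and (8) yields (6) for $C$ large enough.

Finally, $P^\mathrm f=-cc^\top/(c^\top Wc)$ is a rational function of $\alpha$. Summing geometric series expresses $F$ as the real part of a fixed rational function of $M$ with coefficients in $\mathbb Q(i\sqrt7)$. So $F$ is rational and computable in polynomial time when $M$ is rational. ∎

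**Theorem 4.3.** *Given an LRS $s$ of order at most $d$, one can construct in polynomial time a rational critical single-input problem with $n_x\le2d+4$ and $\mathcal N=\{N\ge1:s_N>0\}$. The same holds for $\{N\ge1:s_N\ge0\}$.*

*Consequently, a set of positive integers is the set of stabilizing horizons of a rational admissible problem if and only if it is a finite intersection of positivity sets of LRS.*

*Proof.* Multiplying $\alpha,M,\beta$ by positive integers preserves signs, so we may assume that $s$ is integer valued. Replace $s$ by $\tilde s=2s-1$ in the strict case and by $\tilde s=2s+1$ in the other. The desired set is the positivity set of $\tilde s$, and $|\tilde s_N|\ge1$.

Write $\tilde s_N=\alpha^\top M^N\beta$ in dimension $d+1$, and choose an integer $L\ge1$ bounding $\|\alpha\|$, $\|M\|$ and $\|\beta\|$. Apply Lemma 4.2 to $\alpha/L$, $\epsilon M$ and $\beta/L$, with $\epsilon=1/(2CL^4)$. The prescribed term in (6) is $\epsilon^N\tilde s_N/L^2$. The error is at most

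$$
C\epsilon^N(\epsilon L^2)^N\le\frac{\epsilon^N}{2L^2}.
$$

Hence $\rho(A-BK_N)<1$ exactly when $\tilde s_N>0$.

A direct sum of admissible problems is admissible, and its set $\mathcal N$ is the intersection of those of the summands. This realizes all finite intersections. The converse follows from Lemma 3.1 and Theorem 4.1. ∎

### 4.2 Conditions on the Terminal Cost

In view of Example 3.4, one might try to complete (3) with rank or spectral conditions that select the good critical terminal costs. The next theorem excludes this.

**Theorem 4.4.** *There is a rational controllable single-input system with $n_x\le10$ and strictly pre-dissipative stage cost $u^2$, together with a closed curve $P^\mathrm f(\varphi)$, $\varphi\in\mathbb R/2\pi\mathbb Z$, of critical terminal costs, such that:*

*(i) for almost every $\varphi$, all sufficiently long horizons are stabilizing;*

*(ii) for all $\varphi$ in a dense $G_\delta$ set, infinitely many horizons give $\rho(A-BK_N)>1$.*

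*For this system and stage cost, the set of real $P^\mathrm f\succeq\bar P_\mathrm s$ for which $\mathcal N$ is cofinite is not semialgebraic.*

*Proof.* We combine Lemma 4.2 with a standard shrinking-target argument. Let $O$ be the rotation by $\theta$, where $e^{i\theta}=(3+4i)/5$. This number is not an algebraic integer, so $\theta/\pi$ is irrational. Put $\epsilon=1/(16C)$ and

$$
M=\epsilon\operatorname{diag}(1,O,\tfrac12),\qquad \beta=\tfrac12(1,1,0,1)^\top,\qquad \alpha=\tfrac12(1,-\cos\varphi,\sin\varphi,-1)^\top .
$$

Then $\alpha^\top M^N\beta=\epsilon^Ns_N(\varphi)/4$, where

$$
s_N(\varphi)=1-\cos(N\theta+\varphi)-2^{-N}.
$$

The error in (6) is at most $\epsilon^N4^{-N}/4$. So $N$ is stabilizing if $s_N(\varphi)>4^{-N}$, and $\rho(A-BK_N)>1$ if $s_N(\varphi)<-4^{-N}$.

The set $\{\varphi:s_N(\varphi)\le4^{-N}\}$ has measure $O(2^{-N/2})$. The Borel–Cantelli lemma gives (i).

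The open set $\{\varphi:s_N(\varphi)<-4^{-N}\}$ contains $-N\theta$. Its union over $N\ge N_0$ is therefore open and dense for every $N_0$. Baire's theorem gives (ii).

The curve is a rational function of $(\cos\varphi,\sin\varphi)$. The preimage of a semialgebraic set is thus a finite union of points and arcs. Such a set and its complement cannot both be dense. ∎

By the Tarski–Seidenberg theorem, no necessary and sufficient condition can therefore consist of finitely many polynomial matrix equations, matrix inequalities, rank conditions or bounds on eigenvalues. This remains true if the condition quantifies over finitely many auxiliary matrices, such as storage matrices or solutions of algebraic Riccati equations.

### 4.3 Checking Stability for Long Horizons

Assumption 2.1 can be tested by one semidefinite program [3]. We now ask whether the conclusion of (3) can be tested by any algorithm.

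The *Positivity Problem* asks whether all terms of an LRS are nonnegative. The *Ultimate Positivity Problem* asks whether all but finitely many are. Both are decidable up to order five [17]. For simple characteristic roots, the second is decidable in every order [18], and two recent preprints establish this for the first [19, 20]. To our knowledge, both problems remain open in general.

**Theorem 4.5.** *For rational admissible problems, deciding whether $\mathcal N$ is cofinite is Turing equivalent to the Ultimate Positivity Problem. Deciding whether every horizon is stabilizing is Turing equivalent to the Positivity Problem. Sequences of order six reduce to single-input problems with $n_x\le16$.*

*Proof.* Theorem 4.3 gives the reductions from sequences to control problems, with $2\cdot6+4=16$. Conversely, Theorem 4.1 reduces either control question to finitely many questions about strict positivity. After scaling to integer values, $s_N>0$ is equivalent to $s_N-1\ge0$. ∎

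Ouaknine and Worrell [17] showed that deciding Ultimate Positivity at order six would make the Lagrange constant $\liminf_{q\to\infty}q\operatorname{dist}(qx,\mathbb Z)$ computable for every $x=\arg(\zeta)/2\pi$ with $\zeta\in\mathbb Q(i)$ and $|\zeta|=1$. A stability test for single-input problems with sixteen states would have the same consequence.

The poles in Lemma 4.2 approach the unit circle as $N$ grows. The question remains NP-hard when stability and instability are separated by a fixed margin.

**Theorem 4.6.** *For rational critical problems with three inputs and unrestricted state dimension, it is NP-hard to distinguish between the following cases:*

*(a) $\rho(A-BK_N)<1/2$ for every $N\ge1$;*

*(b) $\rho(A-BK_N)>2$ for infinitely many $N$.*

*Proof.* Håstad [21] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish formulas with $\phi^*=0$ from formulas with $\phi^*\ge1/8-\varepsilon$. We use the threshold $1/10$.

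Apply Lemma 3.5 with $h=D^{-m}$ and put $s_N=3(1-\phi_N)^{24}\in[0,3]$. If $\phi^*\ge1/10$, then $s_N\le3(9/10)^{24}<1/4$ for all $N$. If $\phi^*=0$, then $s_N\ge3(1-24/400)>5/2$ for infinitely many $N$.

Index the unit vectors $e_N$ of $\mathbb R^3$ modulo three. For a rational $r\in(0,1/4]$ put

$$
v_N=e_N+rs_Ne_{N+1},\qquad y_N=r^Nv_N .
$$

A fixed number of direct sums and Kronecker products gives a rational realization of $y$ of polynomial size, in which $A/r$ is orthogonal. Apply Lemma 3.3 to its controllable part. We have

$$
\|v_N\|^2=1+r^2s_N^2,\qquad v_N^\top v_{N+1}=rs_N,\qquad v_N^\top v_{N+2}=rs_{N+2}.
$$

Hence, for $|w|\le2$ and with an absolute implied constant,

$$
r^{-2N-2}f_N(w)=1-s_Nw+O(r).
$$

Fix $r$ so that the error is less than $1/4$. If $s_N<1/4$, then $f_N$ has no zero in $|w|\le2$. If $s_N>5/2$, then $f_N(0)>0>f_N(1/2)$. By (5), the two kinds of formulas give (a) and (b), respectively. ∎

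## 5 Identity Weights and the Length of the Horizon

We now turn to problems for which all long horizons are known to be stabilizing, and ask how long is long enough.

We call a problem *standard* if it is rational, has one input, $(A,B)$ is stabilizable, and

$$
Q=P^\mathrm f=I,\qquad S=0,\qquad R=1.
$$

Up to a shift of the horizon by one, this is MPC without any terminal cost. Restriction to the controllable subspace leaves $\mathcal N$ unchanged and gives $P^\mathrm f\succ0\succeq\bar P_\mathrm s$, so (3) applies. The matrices $P_N$ increase to the stabilizing solution $P_\mathrm s$ of the algebraic Riccati equation. Define

$$
\gamma=\|P_\mathrm s\|\ge1,\qquad N_{\min}=\min\mathcal N,\qquad N_\mathrm{th}=\min\{N\ge1:\ N'\in\mathcal N\text{ for all }N'\ge N\}.
$$

The following estimate is known; compare [5, 6]. For completeness we include a proof by relaxed dynamic programming [22].

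**Lemma 5.1.** *Every standard problem satisfies $N_{\min}\le N_\mathrm{th}\le1+\gamma\ln\gamma$.*

*Proof.* Put $\vartheta=1-1/\gamma$. If $P_{N-1}\succeq tP_\mathrm s$ with $t\in[0,1]$, the Bellman equation gives $P_N\succeq tP_\mathrm s+(1-t)I$. Since $I\succeq P_\mathrm s/\gamma$, induction yields $P_{N-1}\succeq(1-\vartheta^N)P_\mathrm s$. Along the closed loop,

$$
(1-\vartheta^N)\,x_+^\top P_\mathrm sx_+\le x^\top(P_N-I)x\le\vartheta\,x^\top P_\mathrm sx .
$$

This is a strict contraction if $\vartheta^N<1/\gamma$, which holds for $N>\gamma\ln\gamma$. ∎

For the lower bounds we couple a weakly actuated integrator to a stable system through the cost. The step response of the stable part then determines whether the controller pushes the integrator in the right direction.

**Lemma 5.2.** *Let a matrix $T$, vectors $c,g$ and scalars $h,\Gamma,\mu$ be rational, with*

$$
0<h<1,\quad \|T\|\le1-h,\quad \|c\|\le1,\quad \Gamma\ge\max(1,\|g\|),\quad 0<\mu\le\tfrac1{20}.
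$$

*Put*

$$
\sigma_N=\sum_{k=0}^{N-1}c^\top T^kg,\qquad \Delta_N=4\mu\Gamma\min(N,1/h).
$$

*One can compute in polynomial time a standard problem with $\gamma\le12\Gamma/(\mu h)$ such that, for every $N\ge1$,*

$$
N/2+\sigma_N>\Delta_N\ \Longrightarrow\ N\in\mathcal N,\qquad\quad N+\sigma_N\le-\Delta_N\ \Longrightarrow\ N\notin\mathcal N. \tag{9}
$$

*Proof.* Let $\delta=\mu h/\Gamma$, $S=0$, $R=1$ and

$$
A=\begin{bmatrix}1&0\\0&T\end{bmatrix},\qquad B=\delta\begin{bmatrix}1\\g\end{bmatrix},\qquad L=\begin{bmatrix}1&c^\top\\0&I\end{bmatrix},\qquad Q=P^\mathrm f=L^\top L .
$$

The pair $(A,B)$ is stabilizable, and the problem is standard in the coordinates $Lx$. We work in the original coordinates and write

$$
P_N=\begin{bmatrix}p_N&q_N^\top\\q_N&X_N\end{bmatrix},\qquad
P_NB=\begin{bmatrix}\kappa_N\\b_N\end{bmatrix}=\delta\begin{bmatrix}p_N+g^\top q_N\\q_N+X_Ng\end{bmatrix},\qquad r_N=R_{P_N}\ge1 .
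$$

Then $p_0=1$, $q_0=c$, $X_0\preceq2I$, and (2) gives

$$
p_{N+1}=1+p_N-\frac{\kappa_N^2}{r_N},\qquad q_{N+1}=c+T^\top\Big(q_N-\frac{\kappa_N}{r_N}b_N\Big),\qquad 0\preceq X_{N+1}\preceq2I+T^\top X_NT. \tag{10}
$$

*Uniform bounds.* The sequence $P_N$ is nondecreasing because $P_1\succeq Q=P_0$. Hence $\kappa_N^2\le r_N$, and so $|\kappa_N|/r_N\le1$. From (10), $\|X_N\|\le2/h$.

If $\|q_N\|\le2/h$, then $\|b_N\|\le4\mu$, and consequently

$$
\|q_{N+1}\|\le1+(1-h)\frac2h+4\mu\le\frac2h.
$$

Both bounds therefore hold for all $N$. Unrolling the recursion for $q_N$ now yields

$$
|g^\top q_{N-1}-\sigma_N|\le4\mu\Gamma\sum_{k=1}^{N-1}(1-h)^k\le\Delta_N. \tag{11}
$$

Next,

$$
\kappa_N^2\le r_N=1+\delta\kappa_N+\delta g^\top b_N\le1+\frac{|\kappa_N|}{20}+\frac1{100},
$$

so $|\kappa_N|\le3/2$. It follows that $\delta p_N\le3/2+2\mu\le2$ and $\|P_N\|\le p_N+\|X_N\|\le3/\delta$. As $\|L^{-1}\|\le2$, we obtain $\gamma\le12/\delta$.

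*The horizon $N$ is stabilizing if and only if $\kappa_{N-1}>0$.* Dropping the index $N-1$, we have $K_N=[\kappa\ \ b^\top T]/r$. For $|z|\ge1$ and $z\ne1$,

$$
\det(zI-A+BK_N)=(z-1)\det(zI-T)\left[1+\frac{\delta\kappa}{r(z-1)}+\frac\delta r\,b^\top T(zI-T)^{-1}g\right].
$$

At $z=1$ the polynomial on the left equals $\delta\kappa\det(I-T)/r$, which has the sign of $\kappa$. If $\kappa\le0$, it therefore has a root in $[1,\infty)$.

If $\kappa>0$, then $1$ is not a root. For the other points with $|z|\ge1$ we have $\operatorname{Re}\frac1{z-1}\ge-\frac12$ and $\|(zI-T)^{-1}\|\le1/h$. The bracket then has real part at least $1-\delta/2-4\mu^2>0$. This proves the claim.

*The sign of $\kappa_{N-1}$.* By (10), $p_{N-1}\le N$. Together with (11), this gives the second implication in (9).

Let $N_1=\lceil5\Gamma/h\rceil\le6\Gamma/h$. For $j<N_1$ we have $|\kappa_j|\le\delta(N_1+2\Gamma/h)\le8\mu$, so $\kappa_j^2/r_j\le1/2$. Thus $p_{N-1}\ge N/2$ for $N\le N_1$, and (11) gives the first implication for these $N$. For $N>N_1$, monotonicity gives

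$$
p_{N-1}\ge N_1/2>2\Gamma/h\ge|g^\top q_{N-1}|,
$$

so all these horizons are stabilizing. ∎

As a first consequence, the conclusion of (3) is the only restriction on $\mathcal N$ that holds in all dimensions.

**Theorem 5.3.** *The sets of stabilizing horizons of standard problems are exactly the cofinite sets of positive integers.*

*Proof.* They are cofinite by Lemma 5.1. Conversely, let $\mathcal F\subseteq\{1,\dots,d\}$. Prescribe $\sigma_N=-2N$ for $N\in\mathcal F$ and $\sigma_N=0$ for all other $N\ge0$. This sequence is realized by taking $T$ to be one half of the upper shift matrix of size $d+1$, $c=e_1$, and $g_{k+1}=2^k(\sigma_{k+1}-\sigma_k)$ for $0\le k\le d$.

Apply Lemma 5.2 with $h=1/2$, an integer $\Gamma\ge\max(1,\|g\|)$ and $\mu=1/(20\Gamma)$. Then $\Delta_N\le N/5$, and (9) shows that $\mathcal N$ is the complement of $\mathcal F$. ∎

We say that an algorithm *approximates* a quantity $Y$ within a factor $t$ if it returns a number in $[Y,tY]$. The estimate of Lemma 5.1 is within the factor $1+\gamma\ln\gamma$ of both $N_{\min}$ and $N_\mathrm{th}$, although it uses no information about the system other than $\gamma$. Unless P = NP, no polynomial-time use of the full model lowers the exponent of $\gamma$.

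**Theorem 5.4.** *Fix $\varepsilon\in(0,1)$ and consider standard problems of unrestricted state dimension.*

*(i) It is NP-hard to distinguish problems for which every horizon is stabilizing from problems with $N_\mathrm{th}>\gamma^{1-\varepsilon}$.*

*(ii) It is NP-hard to approximate $N_\mathrm{th}$ within the factor $\gamma^{1-\varepsilon}$.*

*(iii) It is NP-hard to approximate $N_{\min}$ within the factor $\gamma^{1-\varepsilon}$.*

*Proof.* We reduce from satisfiability. Fix an integer $j\ge2/\varepsilon$. Take $U,\alpha,\beta$ from Lemma 3.5, for a value $h\le D^{-m}$ chosen below. Put $\lambda=1-h$ and

$$
\tilde U=\operatorname{diag}(U,1),\qquad\tilde\alpha=\begin{bmatrix}\alpha\\1/2\end{bmatrix},\qquad\tilde\beta=\begin{bmatrix}2l\beta\\-2\end{bmatrix},
$$

so that $\tilde\alpha^\top\tilde U^N\tilde\beta=2l\phi_N-1$. Define

$$
T=\operatorname{diag}(\lambda\tilde U,\lambda^2\tilde U),\qquad c=\begin{bmatrix}\tilde\alpha\\\tilde\alpha\end{bmatrix},\qquad v=256\begin{bmatrix}\tilde\beta\\-\tilde\beta\end{bmatrix},\qquad g=\frac{(T-I)v}{h}.
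$$

Then $\|T\|=1-h$ and $\|c\|^2\le3/4$. Moreover,

$$
\|g\|\le\Gamma:=(2+D^m)\lceil\|v\|\rceil,
$$

where $\Gamma$ does not depend on $h$. Since $c^\top v=0$, the sum defining $\sigma_N$ telescopes to

$$
\sigma_N=\frac{256}{h}\lambda^N(1-\lambda^N)(2l\phi_N-1).
$$

If the formula is unsatisfiable, then $\phi_N\ge1/l$, and

$$
\sigma_N\ge0\quad\text{for all }N. \tag{12}
$$

If it is satisfiable, some $N\in[1/h,2/h]$ has $2l\phi_N-1\le-1/2$. On this interval $1/16\le\lambda^N\le1/2$, so

$$
\sigma_N\le-4/h\le-2N\quad\text{for some }N\in[1/h,2/h]. \tag{13}
$$

*Claims (i) and (ii).* Choose $h=(240\Gamma^2)^{-j}$ and $\mu=1/(20\Gamma)$. All data have polynomial length. Lemma 5.2 gives a problem with $\Delta_N\le N/5$ and

$$
\gamma\le240\Gamma^2/h=h^{-1-1/j},
$$

so that $\gamma^{1-\varepsilon}\le1/h$.

In case (12), every horizon is stabilizing by (9). An approximation of $N_\mathrm{th}=1$ is then at most $1/h$. In case (13), we have $N_\mathrm{th}>1/h\ge\gamma^{1-\varepsilon}$. This proves both claims.

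*Claim (iii).* Choose $h=D^{-m}$, $Y=480\Gamma^2/h^3$ and $Z=Y^j$. Apply Lemma 5.2 to

$$
T'=\operatorname{diag}(T,\lambda),\qquad c'=\begin{bmatrix}c\\1/2\end{bmatrix},\qquad g'=-Z\begin{bmatrix}g\\2h\end{bmatrix},\qquad\Gamma'=2Z\Gamma,\qquad\mu=\frac{h^2}{20\Gamma}.
$$

The data again have polynomial length, and

$$
\sigma'_N=-Z(\sigma_N+1-\lambda^N),\qquad\Delta_N\le Zh/2,\qquad\gamma\le Y^{j+1}.
$$

In case (12), $\sigma'_N\le-Zh$ for all $N\ge1$. By (9), no horizon $N\le Zh/2$ is stabilizing, so $N_{\min}>Zh/2$.

In case (13), $\sigma'_N\ge Z>\Delta_N$ for some $N\le2/h$, so $N_{\min}\le2/h$. An approximation of $N_{\min}$ is then at most

$$
\gamma^{1-\varepsilon}\,\frac2h\le Y^{j-1}\,\frac2h\le\frac{Zh}2 .
$$

Comparing the output with $Zh/2$ thus decides satisfiability. ∎

**Remark 5.5.** By Lemma 5.1, both horizons can be found with $O(1+\gamma\ln\gamma)$ Riccati steps and eigenvalue tests. This is consistent with Theorem 5.4, whose instances have open-loop poles very close to the unit circle and whose bound on $\gamma$ is superpolynomial in the length of the data.

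## 6 Conclusions

We examined two ways of sharpening the terminal cost theorem of economic linear quadratic MPC. The hypothesis $P^\mathrm f\succ\bar P_\mathrm s$ is not necessary, but it has no exact semialgebraic replacement in general. For rational data, an exact algorithmic test exists if and only if the Ultimate Positivity Problem is decidable. The conclusion that all but finitely many horizons are stabilizing cannot be refined independently of the dimension. Even for one input and identity weights, no polynomial-time estimate of the required horizon improves the exponent in the classical approximation factor, unless P = NP.

We have not tried to minimize the dimensions in Theorems 4.4 and 4.5. The smallest state dimension in which a semialgebraic criterion fails to exist is left open.
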